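# Which convex bodies can be described with a single second-order cone?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the convex bodies that are affine images of the feasible set of a second-order cone program with one cone constraint and finitely many linear constraints. In the plane we determine them completely. The boundary must consist of finitely many segments and conic arcs, and this is sufficient if the body has a corner or an edge. Otherwise exactly one more condition is needed: the ratios by which the curvature jumps along the boundary must multiply to one. For smooth, strictly convex bodies of dimension $d\ge3$ there is no such condition. They are representable precisely when the boundary lies in finitely many quadrics, and then a cone of dimension $d+2$ suffices. We allow real data and do not bound the number of linear constraints.

## 1 Introduction

This paper is about the expressive power of the constraints

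$$\mathbf{Hx}=\mathbf g,\qquad \mathbf{Ex}\ge\mathbf 0,\qquad \mathbf{Dx}\in\mathcal Q,\tag{1}$$

where $\mathcal Q=\{(y_0,\bar y)\in\mathbf R^p:y_0\ge\|\bar y\|\}$. Erdoğan and Iyengar [7] call the minimization of a linear function subject to (1) a single-cone second-order cone program (SOCP). They give an active set method for it, built on the closed form solution that exists when there are no linear inequalities [2].

We call an affine image of a set of the form (1) a *single-cone set*. Equivalently, $C\subset\mathbf R^d$ is single-cone if, for some $p$ and some polyhedron $P\subset\mathbf R^d\times\mathbf R^p$,

$$C=\{x:(x,y)\in P\text{ for some }y\in\mathcal Q\}.\tag{2}$$

The main application in [7] is the robust counterpart of a linear program whose cost vector lies in an ellipsoid [4]. It is natural to ask which other uncertainty sets lead to single-cone SOCPs. For a convex body of costs, the epigraph of the worst case cost is single-cone exactly when the body is (Lemma 2). We therefore ask which convex bodies are single-cone.

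A *convex body* is a compact convex set with nonempty interior. It is *smooth* if each boundary point has only one supporting hyperplane, and *strictly convex* if its boundary contains no segment. A planar body that is not smooth has a *corner*, and one that is not strictly convex has an *edge*. A *quadric* is the zero set of a nonzero polynomial of degree at most two.

Suppose a smooth, strictly convex planar body $C$ is bounded by finitely many conic arcs. Traverse $\partial C$ counterclockwise, and let $\kappa(z-)$ and $\kappa(z+)$ be the curvature just before and just after $z$. Define

$$J(C)=\prod_{z\in\partial C}\frac{\kappa(z+)}{\kappa(z-)}.$$

All but finitely many factors equal one.

**Theorem 1** *A convex body $C\subset\mathbf R^2$ is single-cone if, and only if, $\partial C$ is a finite union of segments and conic arcs and one of the following holds:*

*(i) $C$ has a corner or an edge;*

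*(ii) $C$ is smooth and strictly convex, and $J(C)=1$.*

*The remaining bodies with such a boundary can be represented with two cones.*

For example, mark an interior point on each side of a triangle, and round off each vertex by the parabolic arc tangent to the two adjacent sides at their marked points. A parabolic arc from $a$ to $b$ whose end tangents meet at $m$ has $\kappa(a)/\kappa(b)=(\|b-m\|/\|m-a\|)^3$. By Ceva's theorem, the rounded triangle is single-cone exactly when the three lines joining the vertices to the opposite marked points are concurrent. Yet it always becomes single-cone when a line cuts off a cap, however small.

The obstruction disappears in higher dimensions.

**Theorem 2** *Let $d\ge3$. A smooth, strictly convex body $C\subset\mathbf R^d$ is single-cone if, and only if, $\partial C$ is contained in a finite union of quadrics. In that case one can take $p=d+2$ in (2).*

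The boundary may mix any number of pieces of ellipsoids, paraboloids and hyperboloids, and nothing is assumed about the shapes of the pieces.

Earlier work on second-order cone representations mostly allows arbitrarily many cones. Scheiderer proved that they represent every closed convex semialgebraic subset of the plane [13], and every compact convex semialgebraic set with Nash-smooth, positively curved boundary [14]. Fawzi [8] proved that they do not represent the $3\times3$ positive semidefinite cone. For one smooth cone without linear inequalities, chains of faces give an obstruction [9, Example 5.5]. That argument no longer applies when linear inequalities are free. We know of no earlier characterization of single-cone bodies.

We use several known ideas. The necessary conditions rest on an analogue of the piecewise affine solutions of parametric quadratic programs [3]. An inverse problem for such programs, in which the minimizer is prescribed, is solved in [11]. Our constructions bound the slack of a supporting hyperplane from below by an inner product in the cone, in the spirit of the factorization theorem of [10]. For Theorem 2 we obtain these bounds by folding a polyhedron, using Brehm's extension theorem [5] and ideas from the theory of piecewise isometric maps [1, 12, 15].

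Section 2 derives the necessary conditions. Theorem 1 is proved in Section 3 and Theorem 2 in Section 4. Two lemmas of Section 4 are proved in the appendices.

## 2 Structure of single-cone bodies

Write $\langle y,y'\rangle=y_0y_0'-\bar y^T\bar y'$. Then $y\in\mathcal Q$ exactly when $y_0\ge0$ and $\langle y,y\rangle\ge0$. Also, $\langle y,y'\rangle\ge0$ for $y,y'\in\mathcal Q$, and $\sqrt{\langle y,y\rangle}$ is concave on $\mathcal Q$.

**Lemma 1** *Suppose the convex body $C$ is single-cone and is not a polytope. Then in (2) we may take $P$ to be a polytope containing a point $(x,y)$ with $y\in\operatorname{int}\mathcal Q$.*

**Proof:** Let $S=P\cap(\mathbf R^d\times\mathcal Q)$. If no point of $S$ has $y\in\operatorname{int}\mathcal Q$, then the $y$-components of $S$ lie on one ray, and $C$ is a polytope. So such a point exists.

Suppose $S$ is unbounded. As $C$ is bounded, $S$ has a recession direction $(0,r)$ with $r\in\mathcal Q\setminus\{0\}$. The polyhedron $P'=\{(x,y)\in P:\langle r,y\rangle\ge0\}$ contains $S$. By the first paragraph, the points with $\langle r,y\rangle>0$ are dense in $P'$. For each of them $y+sr\in\mathcal Q$ for large $s$, so $x\in C$. Since $C$ is closed, it is the projection of $P'$, a contradiction. Thus $S$ is bounded, and we intersect $P$ with a box containing it. ■

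**Lemma 2** *A convex body $C$ is single-cone if, and only if, the epigraph of $c\mapsto\max_{x\in C}c^Tx$ is single-cone. If $C$ is single-cone and $0\in\operatorname{int}C$, then the polar $C^\circ$ is single-cone.*

**Proof:** Let $C$ be single-cone. We may assume that it is not a polytope. Take $P$ from Lemma 1, with vertices $(x_j,y_j)$. By Lagrangian duality, the epigraph is

$$\{(c,\tau):\text{there is }z\in\mathcal Q\text{ with }c^Tx_j+z^Ty_j\le\tau\text{ for all }j\}.$$

This set is single-cone, and its slice $\tau=1$ is $C^\circ$.

Conversely, translate $C$ so that $0\in\operatorname{int}C$, which changes the epigraph by a linear map. If the epigraph is single-cone, so is $C^\circ$, and hence so is $C=C^{\circ\circ}$. ■

A *cell* of a finite family of hyperplanes is a connected component of the complement of their union.

**Lemma 3** *Suppose the convex body $C$ is single-cone and is not a polytope. There are a continuous $\varphi:C\to\mathbf R_+$ and a finite family of hyperplanes such that:*

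*(a) $\sqrt\varphi$ is concave, and is positive on $\operatorname{int}C$;*

*(b) for each cell $R$ meeting $C$, $\varphi$ agrees on $R\cap C$ with a polynomial $\varphi_R$ of degree at most two;*

*(c) $\varphi$ vanishes at all points of $\partial C$ off the hyperplanes.*

*In particular, $\partial C$ lies in finitely many quadrics. If $C$ is smooth and strictly convex and $z\in\partial C$, then $\nabla\varphi_R(z)$ is the same for all cells $R$ that meet $C$ and have $z$ in their closure.*

**Proof:** Take $P$ from Lemma 1 and let

$$\varphi(x)=\max\{\langle y,y\rangle:(x,y)\in P,\ y\in\mathcal Q\}.$$

Then $\sqrt\varphi$ is concave and not identically zero on $C$, so $\varphi$ is positive and continuous on $\operatorname{int}C$. There the maximizer $y(x)$ is unique, because the midpoint of two distinct points of $\mathcal Q$ with the same positive value has a larger value. By compactness, $y(x)$ is continuous on $\operatorname{int}C$.

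Let $F$ be the face of $P$ containing $(x,y(x))$ in its relative interior. The fiber of $\operatorname{aff}F$ over $x$ is $a(x)+W$, where the affine map $a$ and the subspace $W$ depend only on $F$. Optimality gives $\langle y(x),W\rangle=0$. Since $y(x)\in\operatorname{int}\mathcal Q$, the form is negative definite on $W$. These equations therefore determine $y(x)$ as an affine function of $x$.

Thus $y(\cdot)$ is a continuous selection from finitely many affine maps. Choose hyperplanes containing the sets on which two distinct maps agree. Then $y(\cdot)$ is affine on each $R\cap\operatorname{int}C$. It is therefore Lipschitz, and extends continuously to $C$. Redefine $\varphi$ on $\partial C$ as $\langle y(x),y(x)\rangle$. This gives (a) and (b).

Add the facet hyperplanes of the projection of $P$ to the family. If $x\in\partial C$ is off these hyperplanes, there is $(x',y')\in P$ such that $x'-x$ is an outer normal of $C$ at $x$. If $y(x)$ were in $\operatorname{int}\mathcal Q$, a short step from $(x,y(x))$ towards $(x',y')$ would stay feasible and leave $C$. This proves (c).

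Finally, let $C$ be smooth and strictly convex. By (c) and continuity, $\varphi=0$ on $\partial C$. Let $n$ be the outer normal at $z$. On the half-space $n^Th<0$ define $\psi(h)=\lim_{s\downarrow0}\varphi(z+sh)/s$. The function $\sqrt\psi$ is concave and nonnegative, so it is constant on every line in the half-space. Being positively homogeneous, $\psi$ is linear. For each cell $R$ in the statement, $\psi(h)=\nabla\varphi_R(z)^Th$ whenever $z+h$ lies in the nonempty open set $R\cap\operatorname{int}C$. Hence the gradients coincide. ■

## 3 Single-cone bodies in the plane

Suppose $C$ is not a polygon and $\partial C$ lies in finitely many quadrics. Cutting at the singular points of their union shows that $\partial C$ is a cyclic sequence of closed arcs $\Gamma_i$ of nondegenerate conics. Consecutive arcs are joined by a *link*, which is a point or a polygonal path. Choose an equation $q_i=0$ of $\Gamma_i$ such that $\nabla q_i$ points outward along $\Gamma_i$. The Hessian of $q_i$ is then positive on the tangent directions of $\Gamma_i$.

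We say the equations are *matched* if the gradients of consecutive $q_i$ at the two ends of a link are equal whenever they have the same direction.

If $C$ has a corner, the two directions differ at the link containing it. Starting after this link and rescaling the $q_i$ one at a time, we can match the equations.

If $C$ is smooth and strictly convex, every link is a point and imposes a condition. Write $q_i(x)=(1,x)^TA_i(1,x)$ with $A_i$ symmetric. The curvature formula for an implicit curve gives the classical identity $\kappa\|\nabla q_i\|^3=8|\det A_i|$ on $\Gamma_i$. Therefore

$$J(C)=\prod_i\left(\frac{\|\nabla q_i(\text{end of }\Gamma_i)\|}{\|\nabla q_i(\text{start of }\Gamma_i)\|}\right)^3,\tag{3}$$

and the equations can be matched if, and only if, $J(C)=1$.

**Lemma 4** *If the equations are matched, then $C$ is single-cone.*

**Proof:** For an arc with equation $q=0$, put

$$h_x(w)=-2q(x)-\nabla q(x)^T(w-x).$$

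This expression is symmetric in $x$ and $w$, and affine in each. For $x$ on the arc, $h_x$ is nonnegative on $C$ and vanishes on the tangent at $x$. When a point belongs to two arcs, we regard it as two points, each with its own $h_x$.

For $a,b$ on the same arc, $h_a(b)=\frac12(b-a)^T\nabla^2q\,(b-a)$. Parametrize each arc with unit speed for the form $\frac12\nabla^2q$. For small $\delta>0$, cut the arcs into pieces of parameter length $(1+o(1))\delta$. Number the pieces cyclically $1,\dots,n$, and let piece $k$ run from $a_k$ to $b_k$. Uniformly in $k$,

$$s_k:=h_{a_k}(b_k)=h_{b_k}(a_k)=(1+o(1))\delta^2.$$

Call $\{b_k,a_{k+1}\}$ *node* $k$. Let $\mu=\min_ks_k$. Define a symmetric matrix $G$ by $G_{kk}=0$, $G_{k-1,k}=s_k$, and $G_{jk}=\mu$ for all other pairs. We claim that, for small $\delta$,

$$h_x(w)\ge G_{jk}\qquad\text{for $x$ in node $j$ and $w$ in node $k$.}\tag{4}$$

First let $j=k-1$. At least one of these two nodes is interior to an original arc, so only two cases need proof.

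(i) *$x=b_{k-1}$, $w=b_k$, and $a_k$ starts an original arc.* If the gradients at $b_{k-1}$ and $a_k$ have the same direction, then $h_x=h_{a_k}$ by matching. Otherwise $h_x$ is a fixed affine function which is either positive at $a_k$ or has a positive derivative along the arc there. Then $h_x(w)$ is at least of order $\delta$, and exceeds $s_k$.

(ii) *$x=a_k$, $w=a_{k+1}$, and $b_k$ ends an original arc.* The points $b_k$ and $w$ are fixed. If $h_{b_k}(w)>0$, then (4) follows by continuity. Otherwise $w$ lies on the forward tangent ray from $b_k$. The function $h_x$ increases along this ray, so $h_x(w)\ge h_x(b_k)=s_k$.

The case $j=k+1$ follows by reversing the orientation, and $j=k$ is trivial. For the other pairs, note that $\{w\in\partial C:h_x(w)<\mu\}$ is connected and contains $x$. By the cases just proved it misses nodes $j\pm1$, so it misses every node except $j$. This proves (4).

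The matrix $\mu\mathbf 1\mathbf 1^T-G$ has diagonal entries $\mu$. Each row has at most two other nonzero entries, both $o(\mu)$. So for small $\delta$ it is the Gram matrix of vectors $u_1,\dots,u_n\in\mathbf R^n$.

Let $m_k$ be the intersection of the tangents at $a_k$ and $b_k$. Piece $k$ lies in the triangle $a_km_kb_k$, and its polynomial satisfies $q(m_k)>0$. In $\mathbf R\times\mathbf R^n\times\mathbf R^n$ define

$$N_k=(\sqrt\mu,\,u_k,\,0),\qquad M_k=\big(0,\,0,\,\sqrt{2q(m_k)}\,e_k\big).$$

Then $\langle N_j,N_k\rangle=G_{jk}$. Let $P$ be the convex hull of the points

$$(a_k,N_{k-1}),\quad(m_k,M_k),\quad(b_k,N_k),\quad(v,0),\tag{5}$$

where $k$ ranges over the pieces and $v$ over the vertices of the links, endpoints included. Let $C'$ be the set (2) defined by $P$.

For a point $x=\alpha a_k+\beta m_k+\gamma b_k$ of piece $k$, in barycentric coordinates, put $y(x)=\alpha N_{k-1}+\beta M_k+\gamma N_k$. Then $y_0(x)\ge0$ and

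$$\langle y(x),y(x)\rangle=2\alpha\gamma s_k-2\beta^2q(m_k)=h_x(x)=0.$$

So $C'$ contains all the arcs. It also contains the links, and hence $C\subset C'$.

Next we show that every point $(w,Y)$ in (5) satisfies

$$h_x(w)\ge\langle y(x),Y\rangle.\tag{6}$$

For $(v,0)$ this is clear, and for $(m_k,M_k)$ both sides equal $-2\beta q(m_k)$.

For $(m_j,M_j)$ with $j\ne k$, the right side is zero. The outer normal at $x$ is not strictly between the normals at $a_j$ and $b_j$. So the minimum of $h_x$ on triangle $j$ is attained at $a_j$ or $b_j$, and $h_x(m_j)\ge0$.

Finally, let $w$ belong to node $j$, so that $Y=N_j$. The function $h_{m_k}$ vanishes on the line $a_kb_k$ and is negative on the side containing piece $k$. Hence $h_{m_k}(w)\ge0$, and (4) gives

$$h_x(w)\ge\alpha h_{a_k}(w)+\gamma h_{b_k}(w)\ge\alpha G_{k-1,j}+\gamma G_{kj}=\langle y(x),N_j\rangle.$$

By linearity (6) holds on $P$, and its right side is nonnegative for $Y\in\mathcal Q$. Thus $C'$ satisfies every tangent inequality of every arc. Adding the inequalities of the finitely many edges of $C$ yields a representation of $C$. ■

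**Proof of Theorem 1:** Polygons are single-cone, so assume that $C$ is not one. If $C$ is single-cone, Lemma 3 shows that its boundary has the stated form. If it is also smooth and strictly convex, the lines of Lemma 3 cut $\partial C$ into finitely many arcs with equations $-\varphi_R=0$. Their gradients agree at the cut points, so $J(C)=1$ by (3).

Conversely, Lemma 4 covers case (ii) and all bodies with a corner. Suppose $C$ has an edge and no corner, with $0\in\operatorname{int}C$. Then $C^\circ$ has a corner and is bounded by arcs of the dual conics. So $C^\circ$ is single-cone, and by Lemma 2 so is $C$.

In the remaining case $C$ is strictly convex. Take $v_1,v_2\notin C$ close to two distinct boundary points. Then $C=\operatorname{conv}(C\cup\{v_1\})\cap\operatorname{conv}(C\cup\{v_2\})$, and both sets are single-cone by (i). ■

## 4 Single-cone bodies in higher dimensions

In view of Lemma 3, Theorem 2 requires us to construct a representation under the following assumption.

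**Assumption 1** *$C\subset\mathbf R^d$ is a smooth, strictly convex body, $d\ge3$, and $\partial C$ lies in finitely many quadrics.*

### 4.1 Matching the quadrics

Since $\partial C$ is now simply connected, the equations can always be matched.

**Lemma 5** *Under Assumption 1, $\partial C$ is a finite union of compact connected sets $\Gamma_i$, called patches, with quadratic polynomials $q_i$ such that:*

*(a) on $\Gamma_i$, $q_i=0$, $\nabla q_i$ is a nonzero outer normal, and $\nabla^2q_i$ is positive definite on the tangent space;*

*(b) $\nabla q_i=\nabla q_j$ on $\Gamma_i\cap\Gamma_j$.*

**Proof:** By Baire's theorem we may keep only those quadrics that contain a nonempty open subset of $\partial C$. Let $q(x)=\hat x^TA\hat x$, with $\hat x=(1,x)$ and $A$ symmetric, define one of them. Its singular points lie in a hyperplane. By strict convexity, the quadric therefore coincides with $\partial C$ near some regular point $z$.

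Choose the sign of $q$ so that $\nabla q(z)$ points outward. By convexity, $\nabla^2q$ is positive semidefinite on the tangent space at $z$. It is definite, since a null direction would give a segment in $\partial C$. As $q(z)=0$ and $\nabla q(z)\ne0$, it follows that $A$ has signature $(d,1)$. Hence at every point of the quadric $\nabla q\neq0$, and $\nabla^2q$ is positive definite on $\nabla q^\perp$.

Suppose two such quadrics are tangent at $x$. Then $A\hat x=cA'\hat x$ for some $c$. If they are also tangent at $w\ne x$ with a different constant, symmetry gives $\hat w^TA'\hat x=0$. Then the form $A'$ vanishes on the plane spanned by $\hat x$ and $\hat w$, which its signature forbids. So *the constant $c$ is the same at all points of tangency*. In particular, for distinct quadrics these points lie in a hyperplane, and the quadrics share no open subset of $\partial C$.

It follows that the points of $\partial C$ lying on exactly one quadric form a dense open subset $U$. Near each of them $\partial C$ coincides with that quadric. Thus $U$ is open and closed in the semialgebraic set of all points lying on exactly one quadric, and so has finitely many components. Let the $\Gamma_i$ be their closures. Convexity gives (a) on $U$, and continuity of the normal extends it to $\Gamma_i$.

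When $\Gamma_i$ meets $\Gamma_j$, we have $\nabla q_i=c_{ij}\nabla q_j$ on the whole intersection, with one constant $c_{ij}>0$. When three patches meet, $c_{ij}c_{jk}=c_{ik}$. Enlarge the patches to connected open sets $O_i\subset\partial C$ with the same intersection pattern. Give $(0,\infty)$ the discrete topology, and glue the spaces $O_i\times(0,\infty)$ by identifying $(x,\lambda)$ in the $i$th with $(x,c_{ij}\lambda)$ in the $j$th. The result is a covering space of $\partial C$. Since $\partial C$ is a sphere of dimension at least two, the covering has a section. This is a family of constants $\lambda_i>0$ with $\lambda_j=c_{ij}\lambda_i$. Replacing $q_i$ by $\lambda_iq_i$ gives (b). ■

The next lemma combines the $q_i$ into one function on a polyhedral set containing $\partial C$. Its proof is in Appendix A. We write

$$B(x,x')=f(x')-f(x)-\nabla f(x)^T(x'-x).$$

**Lemma 6** *Under Assumption 1 there are $c,K>0$ with the following property. For every $\eta>0$ there are a connected set $X\supset\partial C$, triangulated by finitely many $d$-simplices, and a function $f:X\to[-\eta,\eta]$ such that:*

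*(a) on each $d$-simplex $f$ is a quadratic polynomial, and these polynomials have equal values and gradients on common faces;*

*(b) on $\partial C$, $f=0$ and $\nabla f$ is a nonzero outer normal;*

*(c) $B(x,x')+K(f(x')-f(x))^2\ge c\|x'-x\|^2$ for all $x,x'\in X$.*

### 4.2 Folding with prescribed bounds

A *metric complex* is a finite simplicial complex in which each simplex $\sigma$ has a Euclidean metric $d_\sigma$, given by a positive definite quadratic form, and these metrics agree on common faces. A continuous map from the complex to $\mathbf R^N$ is *piecewise isometric* if it preserves distances on each simplex of some subdivision.

A *bound* is a triple $(\sigma,\tau,\Delta)$, where $\sigma,\tau$ are simplices and $\Delta$ is a polynomial of degree at most two on $\sigma\times\tau$, such that:

(B1) $\Delta(x,x')>0$ whenever $x\ne x'$;

(B2) the quadratic part of $\Delta$ in $x$ alone is the form defining $d_\sigma$, and in $x'$ alone it is the form defining $d_\tau$;

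(B3) $\Delta=d_\sigma^2$ on $\sigma\times(\sigma\cap\tau)$, and $\Delta=d_\tau^2$ on $(\sigma\cap\tau)\times\tau$.

A map $w$ *satisfies* the bound if $\|w(x)-w(x')\|^2\le\Delta(x,x')$ on $\sigma\times\tau$.

**Lemma 7** *Given finitely many bounds on a metric complex of dimension $k$, there is a piecewise isometric map into $\mathbf R^k$ that satisfies all of them.*

Without the bounds, this is the theorem of Zalgaller [15], extended to all dimensions by Akopyan [1]. The bounds can demand sharp creases along faces of every dimension. The proof is in Appendix B.

### 4.3 Constructing the representation

**Proof of Theorem 2:** Necessity is part of Lemma 3. For sufficiency, take $c,K$ from Lemma 6 and set $T=2\sqrt K$. Take $X$ and $f$ for a number $\eta$ that is sufficiently small in terms of $c$ and $K$.

We first define the coordinate $y_0$. Interpolate $f$ at the vertices of a fine edgewise subdivision [6] of the triangulation. The small simplices have only finitely many shapes, so the errors in the values and gradients tend to zero uniformly. The intrinsic metric of the connected compact polyhedron $X$ is comparable to the Euclidean metric. We thus obtain a continuous piecewise affine $\ell$ such that $f-\ell$ is bounded by $\eta$ and is $\eta$-Lipschitz. From now on we use the finer triangulation. Put

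$$t=\frac1{2T}-T\ell,\qquad g=t^2+f=\frac1{4T^2}+T^2\ell^2+(f-\ell),$$

$$\Delta_1(x,x')=B(x,x')+(t(x)-t(x'))^2.$$

For small $\eta$ we have $t>0$ and $g\ge1/(8T^2)$. Let primes denote values at $x'$. Lemma 6(c) and the choice of $\ell$ give

$$\Delta_1(x,x')\ge(c-2K\eta^2)\|x-x'\|^2+2K(\ell-\ell')^2,$$

$$|g-g'|\le4T^2\eta\,|\ell-\ell'|+\eta\|x-x'\|.$$

Hence, for small $\eta$,

$$\Delta_1(x,x')>\big(\sqrt g-\sqrt{g'}\big)^2\qquad\text{for }x\ne x'.\tag{7}$$

Next we homogenize. Let $\hat X=\{\lambda(1,x):0\le\lambda\le1,\ x\in X\}$. It is triangulated by the pyramids $\hat\sigma$ with apex $0$ over the $d$-simplices $\sigma$. Put $\hat t(\lambda(1,x))=\lambda t(x)$, which is linear on each $\hat\sigma$. Write $f(x)=(1,x)^TA_\sigma(1,x)$ on $\sigma$, with $A_\sigma$ symmetric. For $\xi\in\hat\sigma$ and $\xi'\in\hat\tau$ define

$$\Delta(\xi,\xi')=(\hat t(\xi)-\hat t(\xi'))^2+\xi^TA_\sigma\xi+\xi'^TA_\tau\xi'-2\xi^TA_\sigma\xi'.$$

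At $\xi=\lambda(1,x)$ and $\xi'=\lambda'(1,x')$ this equals

$$\big(\lambda\sqrt g-\lambda'\sqrt{g'}\big)^2+\lambda\lambda'\Big(\Delta_1(x,x')-\big(\sqrt g-\sqrt{g'}\big)^2\Big).$$

By (7), it is positive for $\xi\ne\xi'$. On $\hat\sigma\times\hat\sigma$, $\Delta$ is a quadratic form in $\xi-\xi'$, which is therefore positive definite. We take it as the squared metric of $\hat\sigma$. Lemma 6(a) gives $A_\sigma\xi=A_\tau\xi$ on $\hat\sigma\cap\hat\tau$. So these metrics agree on common faces, and each $(\hat\sigma,\hat\tau,\Delta)$ has properties (B1)–(B3).

Lemma 7 provides a piecewise isometric $w:\hat X\to\mathbf R^{d+1}$ satisfying all these bounds. Translate it so that $w(0)=0$. Fix $\lambda>0$ so small that every point $\lambda(1,x)$ lies, together with $0$, in a simplex on which $w$ is isometric. Then $\bar y(x)=w(\lambda(1,x))/\lambda$ is piecewise affine and

$$\|\bar y(x)\|^2=g(x),\qquad\|\bar y(x)-\bar y(x')\|^2\le\Delta_1(x,x').$$

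For $y(x)=(t(x),\bar y(x))\in\mathbf R^{d+2}$, these relations become

$$\langle y(x),y(x)\rangle=-f(x),\qquad2\langle y(x),y(x')\rangle\le-2f(x)-\nabla f(x)^T(x'-x).\tag{8}$$

Let $P$ be the convex hull of the graph of $y(\cdot)$, which is a polytope, and let $C'$ be the set (2). For $x\in\partial C$, (8) gives $y(x)\in\mathcal Q$. Hence $C\subset C'$.

Conversely, let $(x',y')\in P$ with $y'\in\mathcal Q$. The inequality in (8) extends to $P$ by linearity, so for every $x\in\partial C$,

$$0\le2\langle y(x),y'\rangle\le-\nabla f(x)^T(x'-x).$$

Thus $x'$ lies in every supporting half-space of $C$, and $C'=C$. ■

**Remark 1** Smoothness cannot be dropped from Theorem 2. In contrast to the planar case, a singularity can create an obstruction. Intersect the unit ball in $\mathbf R^3$ with the ellipsoid $4x_1^2+2x_2^2+\frac12x_3^2\le1$. The two surfaces cross transversally along a curve on the cone $3x_1^2+x_2^2=\frac12x_3^2$. This cone is not circular, so each plane contains only finitely many points of the curve. If the intersection were single-cone, some point of the curve would lie in a cell $R$ of Lemma 3. The nonzero quadratic $\varphi_R$ would then vanish on open pieces of both surfaces, which is impossible. For $d\ge3$ we do not classify the bodies that fail to be smooth or strictly convex.

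## A Proof of Lemma 6

### A.1 Local extensions

Take the patches of Lemma 5. If $\Gamma_i$ meets $\Gamma_j$ and $q_i\ne q_j$, let $L_{ij}$ be the set where $q_i-q_j$ and its gradient vanish. It is a proper affine subspace containing $\Gamma_i\cap\Gamma_j$. Fix a finite family $\mathcal H$ of hyperplanes such that each $L_{ij}$ is an intersection of members of $\mathcal H$. All patches through a point off these hyperplanes then have the same polynomial.

For $z\in\partial C$, let $L(z)$ be the intersection of the members of $\mathcal H$ through $z$, or $\mathbf R^d$ if there are none. Let $Z$ be the set of $z$ for which $L(z)$ misses $\operatorname{int}C$. By strict convexity, an affine subspace missing $\operatorname{int}C$ meets $C$ at most once. So $Z$ is finite.

We define a radial projection $\pi_z$ onto $\partial C$ from a center $o\in L(z)$.

(i) If $z\notin Z$, choose $o\in L(z)\cap\operatorname{int}C$. For $x\neq o$, let $\pi_z(x)$ be the point of $\partial C$ on the ray from $o$ through $x$.

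(ii) If $z\in Z$, take $o=z$, and let $T_z$ be the tangent hyperplane. For $x$ strictly on the inner side of $T_z$, let $\pi_z(x)$ be the second point of $\partial C$ on that ray.

Choose an open neighborhood $V_z$ of $z$ in $\partial C$ that meets only those patches and members of $\mathcal H$ which contain $z$. On the open cone $W_z=\pi_z^{-1}(V_z)$ set

$$f_z(x)=q_i(x)\qquad\text{when }\pi_z(x)\in\Gamma_i.$$

Suppose $\pi_z(x)\in\Gamma_i\cap\Gamma_j$ and $q_i\ne q_j$. Then $z\in L_{ij}$, so $o\in L(z)\subset L_{ij}$. As $\pi_z(x)\in L_{ij}$ too, we get $x\in L_{ij}$. Hence $f_z$ is well defined and of class $C^1$. If $x$ is off the hyperplanes, so is $\pi_z(x)$, and $f_z$ is a single polynomial near $x$.

For $z\in Z$, strict convexity shows that $W_z$ contains all inward rays from $z$ making a small enough angle with $T_z$. So it contains an open half-ball about each point of $T_z\setminus\{z\}$. On such a half-ball $\nabla f_z$ is Lipschitz. At $z$ itself, all the relevant $q_i$ have the same value and gradient. Thus $f_z$ and $\nabla f_z$ extend continuously to $T_z$, and from now on we include $T_z$ in $W_z$.

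At every point of $W_z$, the pair $(f_z,\nabla f_z)$ equals $(q_i,\nabla q_i)$ for some patch through $z$. So for a segment $[x,x+h]\subset W_z$, the quantity $B$ formed from $f_z$ is

$$B(x,x+h)=\int_0^1(1-s)\,h^T\nabla^2q_{i(s)}\,h\,ds,\qquad z\in\Gamma_{i(s)}.\tag{9}$$

### A.2 Gluing

Let $w\in V_z\setminus Z$. Take a ball about $w$, contained in $W_z$, that meets only those members of $\mathcal H$ which contain $w$. They cut it into convex chambers, and $f_z$ is one polynomial on each. Every chamber contains points of $\partial C$, namely $\pi_w(x)$ for $x$ in the chamber close to $w$. The polynomial of the chamber is that of the patches through such a point. Hence $f_z=f_w$ near $w$.

Let $\Omega_\epsilon$ be the set of points $x$ that lie in the closed inner half-space of $T_z$ for every $z\in Z$ and satisfy

$$\operatorname{dist}(x,\partial C)\le\epsilon\min\{1,\operatorname{dist}(x,Z)\}.$$

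It contains $\partial C$ and is a neighborhood of each point of $\partial C\setminus Z$. For $z\in Z$, smoothness gives, uniformly in $\epsilon\le1$,

$$\operatorname{dist}(x,T_z)\le(\epsilon+o(1))\|x-z\|\qquad\text{as }x\to z\text{ in }\Omega_\epsilon.\tag{10}$$

So each $z\in\partial C$ is the center of a closed ball $U_z$ with $U_z\cap\partial C\subset V_z$, with $U_z\cap Z\subset\{z\}$, and with $U_z\cap\Omega_\epsilon\subset W_z$ for small $\epsilon$. Select finitely many of these balls whose interiors cover $\partial C$. Their centers include $Z$.

For two selected centers $z\ne z'$, the compact set $\partial C\cap U_z\cap U_{z'}$ misses $Z$, so $f_z=f_{z'}$ on a neighborhood of it. For small $\epsilon$ the functions $f_z$ therefore combine into one function $f$ on $\Omega_\epsilon$, with a continuous gradient field. It agrees with $f_w$ near every $w\in\partial C$, and it satisfies (b).

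### A.3 The inequality

We show that (c) holds on $\Omega_{1/n}$, with $K=n$ and $c=1/n$, for some $n$. Otherwise, for all large $n$ there are $x_n\ne x_n'$ in $\Omega_{1/n}$ such that, with $h_n=x_n'-x_n$,

$$B(x_n,x_n')+n\big(f(x_n')-f(x_n)\big)^2<\|h_n\|^2/n.\tag{11}$$

We pass to subsequences freely. Let $x_n\to w$ and $x_n'\to w'$, both in $\partial C$. If $w\ne w'$, then $B(w,w')=-\nabla f(w)^T(w'-w)>0$ by strict convexity, contrary to (11). So $w=w'$, and there are two cases.

(i) *The segments $[x_n,x_n']$ lie in $W_w$.* By (9), $B(x_n,x_n')=O(\|h_n\|^2)$. Then (11) gives $f(x_n')-f(x_n)=o(\|h_n\|)$, so $h_n/\|h_n\|$ tends to a tangent direction at $w$. By Lemma 5(a) and (9), $B(x_n,x_n')/\|h_n\|^2$ stays above a positive constant. This contradicts (11).

(ii) *The segments leave $W_w$.* Then $w\in Z$. Move $w$ to the origin and put $r_n=\max\{\|x_n\|,\|x_n'\|\}$. By (10), $x_n/r_n$ and $x_n'/r_n$ converge to points $e,e'\in T_w$, not both zero. We have $e\ne e'$, since otherwise the rescaled segments would lie in a half-ball contained in the cone $W_w$. On this cone, the quantity $B$ formed from $f_w$ is continuous and homogeneous of degree two. So $B(x_n,x_n')/r_n^2\to B(e,e')$, which is positive by (9) applied to $[e,e']\subset T_w$. Since $\|h_n\|\le2r_n$, this also contradicts (11).

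It remains to choose $X$. Given $\eta$, decrease $\epsilon\le1/n$ until $|f|\le\eta$ on $\Omega_\epsilon$. At $z\in Z$ use orthonormal coordinates $(\bar x,x_d)$ centered at $z$, with the last axis along the outer normal. For small $r$, the polyhedral set

$$\{x:\|\bar x\|_\infty\le r,\ -\epsilon\|\bar x\|_\infty\le x_d\le0\}$$

lies in $\Omega_\epsilon$ and contains a neighborhood of $z$ in $\partial C$. At the other points of $\partial C$, small cubes have the same properties. Let $X$ be a finite union of these sets covering $\partial C$. It is connected. Triangulate it so that the interior of each $d$-simplex misses the members of $\mathcal H$. Then $f$ is one polynomial on each simplex, and (a) holds. ■

## B Proof of Lemma 7

A *fold* of $\mathbf R^N$ is a continuous map $\mathbf R^N\to\mathbf R^N$ such that every bounded set is covered by finitely many polytopes on each of which the map preserves distances. Folds are 1-Lipschitz and closed under composition. Following a piecewise isometric map by a fold keeps it piecewise isometric, and preserves every bound that it satisfies. We use the following theorem.

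**Brehm's theorem [5]** *Every 1-Lipschitz map from a finite subset of $\mathbf R^N$ to $\mathbf R^N$ extends to a fold.*

We need two consequences.

(F1) *If $A\subset\mathbf R^N$ is a finite union of polytopes and $w:A\to\mathbf R^N$ is piecewise isometric and 1-Lipschitz for the ambient distance, then $w$ extends to a fold.*

To see this, triangulate $A$ so that $w$ is isometric on each simplex, and extend $w$ from the vertices to a fold $F$. For a point $x=\sum\lambda_iv_i$ of a simplex,

$$\|F(x)-w(x)\|^2=\sum_i\lambda_i\big(\|F(x)-F(v_i)\|^2-\|x-v_i\|^2\big)\le0.$$

(F2) *For every $\epsilon>0$ there is a norm-preserving fold $G$ of $\mathbf R^j$ with $G(u)^TG(u')\ge(1-\epsilon)\|u\|\|u'\|$ for all $u,u'$.*

For $j\ge1$, map $0$ to $0$ and a finite $\delta$-net of the unit sphere to one unit vector $e$. Extend this map to a fold $F$, which is necessarily linear on the segments from $0$ to the net points. Then $G(u)=\lim_{s\downarrow0}F(su)/s$ is a positively homogeneous, norm-preserving fold. It maps the net to $e$, and hence maps the sphere to within $\delta$ of $e$. Take $2\delta^2\le\epsilon$.

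We prove the following statements together, by induction on $k$.

(I$_k$) A metric complex of dimension at most $k$ has a piecewise isometric map into $\mathbf R^k$.

(II$_k$) For $N\ge k$, any finite union of polytopes of dimension at most $k$ in $\mathbf R^N$ is mapped into $\mathbf R^k\times\{0\}$ by some fold.

(III$_k$) Let $w$ be a piecewise isometric map of any metric complex into any $\mathbf R^N$. Given finitely many bounds with $\dim(\sigma\cap\tau)\le k$, there is a fold $F$ such that $F\circ w$ satisfies them.

Statements (I$_k$) and (III$_k$) together give the lemma.

In (III$_{-1}$) each $\sigma\cap\tau$ is empty, so each $\Delta$ has a positive minimum. The fold that replaces every coordinate by its distance to $\delta\mathbf Z$ works for small $\delta$. Statement (I$_0$) is trivial. Now let $k\ge0$ and assume the statements with smaller index.

*Proof of (I$_k$) for $k\ge1$.* Map the $(k-1)$-skeleton into $\mathbf R^{k-1}$ by (I$_{k-1}$). By (III$_{k-1}$), we may assume that the map satisfies the bounds $(\sigma',\tau',d_\sigma^2)$ for all pairs of facets $\sigma',\tau'$ of each $k$-simplex $\sigma$. It is then 1-Lipschitz on $\partial\sigma$ for $d_\sigma$. Identify $\sigma$ isometrically with a simplex in $\mathbf R^k$, and extend over it by (F1).

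*Proof of (II$_k$).* Triangulate the union, give it the ambient metric, and map it into $\mathbf R^k$ by (I$_k$). Distinct simplices meet in dimension less than $k$. By (III$_{k-1}$), we may assume that the map satisfies $(\sigma,\tau,\|x-x'\|^2)$ for all $\sigma\ne\tau$. A piecewise isometric map is also 1-Lipschitz on each single simplex. So (F1) applies.

*Proof of (III$_k$).* We may assume that some $\sigma\cap\tau$ has dimension $k$, so that $N\ge k$. By (II$_k$), after one fold $w$ maps the $k$-skeleton into $\mathbf R^k\times\{0\}$. Subdivide the complex so that $w$ is isometric on each simplex. Replace each bound by its restrictions to pairs of simplices of the subdivision. These are again bounds. Each new intersection $\rho=\sigma\cap\tau$ lies in the old $k$-skeleton, so $\dim\rho\le k$ and $w(\rho)\subset\mathbf R^k\times\{0\}$.

Consider a bound with $\dim\rho=k$. Then $w(\rho)$ affinely spans $\mathbf R^k\times\{0\}$. Use $w(x)=(a,u)$ and $w(x')=(a',u')$ in $\mathbf R^k\times\mathbf R^{N-k}$ as coordinates on $\sigma$ and $\tau$. By (B2), the function $\Delta-\|a-a'\|^2-\|u\|^2-\|u'\|^2$ is affine in $x$ and in $x'$ separately. By (B3), it vanishes when $u=0$ and when $u'=0$. Hence

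$$\Delta=\|a-a'\|^2+\|u\|^2+\|u'\|^2-2\beta(u,u')\tag{12}$$

for a bilinear form $\beta$.

Let $u$ and $u'$ be unit vectors in the polyhedral cones generated by the second components of $w(\sigma)$ and $w(\tau)$, respectively. Take $(a,0)$ in the relative interior of $w(\rho)$. For small $s>0$, the coordinates $(a,su)$ and $(a,su')$ describe points of $\sigma\setminus\rho$ and $\tau\setminus\rho$. These points are distinct, so (B1) and (12) give $\beta(u,u')<1$. By compactness there is one $\epsilon>0$ such that

$$\beta(u,u')\le(1-\epsilon)\|u\|\|u'\|$$

on the two cones, for all bounds with $\dim\rho=k$.

Take $G$ from (F2) and apply the fold $(a,u)\mapsto(a,G(u))$. By (12), all these bounds are now satisfied. The remaining bounds have $\dim\rho\le k-1$, and (III$_{k-1}$) supplies a further fold that satisfies them as well. ■
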